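\documentclass[11pt,oneside]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}

\def\me{\mathrm e}
\def\var{\mathrm{var}}
\def\expit{\mathrm{expit}}
\def\logit{\mathrm{logit}}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{pro}{Proposition}
\newtheorem{lem}{Lemma}

\begin{document}

\begin{center}
{\Large On minimax and doubly robust estimation for\\[.05in] logistic partially linear models with many covariates}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
We study the coefficient of an exposure in a logistic partially linear model whose nuisance function is linear in many basis terms, without sparsity.
The log odds are assumed bounded by a known constant, and the exposure is assumed to have a residual sum of squares of order $n$ after regression on the basis.
Over fixed designs with leverages at most $h$, we show that the worst-case minimax root mean squared error is of order $n^{-1/2}+\me^{-\Theta(1/h)}$.
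Thus the rate $n^{-1/2}$ is attainable for every such design if $h\log n$ is below a constant, whereas for some designs no polynomial rate is attainable if $h\log n\to\infty$.
With $p$ regressors and leverages of order $p/n$, the boundary is $p\asymp n/\log n$.
Our estimator solves one convex program, obtained by randomizing a calibrated residual so that the estimation error is symmetric up to an exponentially small remainder.
For small enough $h\log n$, we also obtain an efficient estimator with Wald intervals.
In the same range, for a random binary exposure with bounded log odds, we obtain root-$n$ estimators and confidence intervals that are valid if either of two logistic nuisance models is correct.

\paragraph{Key words and phrases.} Bias reduction; Double robustness; High-dimensional data; Leverage; Logistic models; Minimax rate.

\section{Introduction}

The logistic partially linear model for a binary response $Y$, a scalar exposure $Z$ and covariates $X$ is
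\begin{align}
P(Y=1|Z,X)=\expit\{\beta Z+g(X)\}, \label{eq:model}
\end{align}
where $\expit(t)=1/(1+\me^{-t})$. Usually $g(X)$ is modeled as $\alpha^\T b(X)$ for a vector of basis functions $b(X)$. Let $p=1+\dim(\alpha)$.
There are two ways to guard against misspecification of this nuisance model. One is to take $p$ large.
The other is to add a second nuisance model and use a doubly robust estimator (Chen 2007; Tchetgen Tchetgen et al.~2010).
Tan (2019) showed that a model for $E(Z|Y=0,X)$ suffices for this purpose, and suggested using the resulting estimating functions in high dimensions.
Both approaches raise the question of how large a nuisance model can be before estimation of $\beta$ at rate $n^{-1/2}$ is lost.

With an identity link, least squares is unbiased for every design, and asymptotically normal when the largest leverage tends to zero (Huber 1973).
With a logistic link, maximum likelihood typically has a bias of order $p/n$, and the classical theory requires $p^2/n\to0$ up to logarithms (Portnoy 1988; He \& Shao 2000).
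A jackknife correction extends the range to about $p=o(n^{2/3})$ under tail conditions on random covariates (Lin et al.~2024).
Higher-order bias reduction is available in models admitting a suitable Gaussian approximation (Koltchinskii 2022).
When $p$ is proportional to $n$, Sur \& Cand\`es (2019) calculated the bias for Gaussian covariates. See Chardon et al.~(2026) for recent non-asymptotic results on the likelihood ratio.
High-dimensional versions of Tan's estimator assume sparse nuisance models, with roughly $o(n^{1/2}/\log p)$ nonzero coefficients (Liu et al.~2021; Ghosh \& Tan 2022).

We answer the question for fixed designs with bounded log odds, assuming neither sparsity nor a distribution for $(Z,X)$.
The answer depends on a bound $h$ for the leverages.
If the residual sum of squares of $Z$ is of order $n$, then the worst-case minimax error lies between constant multiples of
\begin{align*}
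n^{-1/2}+\me^{-C/h}\qquad\mbox{and}\qquad n^{-1/2}+\me^{-c/h}.
\end{align*}
This holds for all $4/n\le h\le1$, which includes $p$ proportional to $n$. The constants $c$ and $C$ depend only on the bound for the log odds, and we do not show that they coincide.

The upper bound comes from the calibrated residual in Tan (2019). After rescaling, the mean of this residual is an odd function of the error in the linear predictor.
We show that one auxiliary random variable per observation makes the whole residual process locally symmetric in distribution.
Logistic regression then behaves like robust regression with symmetric errors, and the bias terms of all orders vanish together.

When $h\log n$ is below a constant, the same device gives two further results.
For a random binary exposure with bounded log odds, Tan's estimating function yields doubly robust root-$n$ inference with logistic nuisance models whose dimensions can be of order $n/\log n$.
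Under a correct model for $g$, a one-step correction attains the Cram\'er--Rao variance.

\section{Minimax estimation} \label{sec:minimax}

Treat $w_i=(Z_i,b^\T(X_i))^\T\in\mathbb R^p$, $i=1,\ldots,n$, as fixed, with $\Sigma=\sum_i w_iw_i^\T$ invertible. Write $\theta=(\beta,\alpha^\T)^\T$ and $\|\theta\|_\Sigma^2=\theta^\T\Sigma\theta$.
The responses are independent, with $P(Y_i=1)=\pi_i^*=\expit(\eta_i^*)$ and $\eta_i^*=w_i^\T\theta^*$. We assume that
\begin{align}
\max_i w_i^\T\Sigma^{-1}w_i\le h,\qquad \max_i|\eta_i^*|\le B, \label{eq:cond}
\end{align}
where $B>0$ is known. The leverages sum to $p$, so that $h\ge p/n$.
Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $B$ and may change between occurrences.
Let $[t]_a$ be the truncation of $t$ to $[-a,a]$, and put
\begin{align*}
A=B+1,\qquad S_i=2Y_i-1,\qquad \omega_i=\{\pi_i^*(1-\pi_i^*)\}^{1/2}=\{2\cosh(\eta_i^*/2)\}^{-1}.
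\end{align*}
Proofs are collected in the Appendix.

The residual in Tan (2019) is $Y_i\me^{-\eta}-(1-Y_i)$. Multiplication by $\me^{\eta/2}$ turns it into $S_i\me^{-S_i\eta/2}$, the residual of the exponential loss (Friedman et al.~2000). Direct calculation gives
\begin{align}
S_i\me^{-S_i\eta/2}=2\cosh(\eta/2)(Y_i-\pi_i^*)-2\omega_i\sinh\{(\eta-\eta_i^*)/2\}. \label{eq:resid}
\end{align}
The mean is odd in $\eta-\eta_i^*$, but the noise is skewed and its scale depends on $\eta$. To remove these asymmetries, draw $U_1,\ldots,U_n$ independently of each other and of the data, with
$P(U_i>u)=\me^{-(u+A)/2}$ for $u\ge-A$. Define
\begin{align*}
\zeta_i(\eta)=S_i\,\psi(U_i-S_i\eta),\qquad \psi(t)=\min\{\max(t,0),3A\}.
\end{align*}

\begin{pro} \label{pro:sym}
For $|\eta|\le A$, $E\{\zeta_i(\eta)|Y_i\}$ is a positive constant times $S_i\me^{-S_i\eta/2}$.
If $|\eta_i^*|\le B$, then the processes $\{\zeta_i(\eta_i^*+t):|t|\le1\}$ and $\{-\zeta_i(\eta_i^*-t):|t|\le1\}$ have the same distribution.
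\end{pro}

The process is symmetric about $\eta_i^*$ although it is generated without knowledge of $\eta_i^*$.
For $\mu>0$, let $\hat\theta=(\hat\beta,\hat\alpha^\T)^\T$ solve
\begin{align}
\sum_{i=1}^n\left\{\zeta_i(w_i^\T\theta)-\big(w_i^\T\theta-[w_i^\T\theta]_A\big)-\mu\,w_i^\T\theta\right\}w_i=0. \label{eq:est}
\end{align}
This is the first-order condition for a strongly convex, piecewise quadratic function. Hence $\hat\theta$ exists, is unique, and can be found by quadratic programming.

\begin{pro} \label{pro:main}
There is $c_*>0$, depending only on $B$, with the following property. If (\ref{eq:cond}) holds and $\me^{-c_*/h}\le\mu\le1$, then on an enlarged probability space there is a random vector $D$, distributed as $-D$, such that
\begin{align*}
E(DD^\T)\preceq C\,\Sigma^{-1},\qquad E\|\hat\theta-\theta^*-D\|_\Sigma^2\le Cn\mu .
\end{align*}
\end{pro}

Let $s^2=1/(\Sigma^{-1})_{11}$ be the residual sum of squares from the least-squares regression of $Z$ on $b(X)$. Our main result is as follows.

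\begin{pro} \label{pro:minimax}
(i) Take $\mu=\me^{-c_*/h}$. For every design and every $\theta^*$ satisfying (\ref{eq:cond}),
\begin{align*}
E(\hat\beta-\beta^*)^2\le C\,\frac{n}{s^2}\left(n^{-1}+\me^{-c_*/h}\right).
\end{align*}
(ii) For every $n$ and $h$ with $4/n\le h\le1$, there is a design with binary $Z$, an intercept, leverages at most $h$, $s^2\ge n/5$ and $nh/4\le p\le nh$, for which every estimator $\check\beta$, randomized or not, satisfies
\begin{align*}
\sup_{\theta^*:\,\max_i|\eta_i^*|\le B}E(\check\beta-\beta^*)^2\ge c\left(n^{-1}+\me^{-C/h}\right).
\end{align*}
\end{pro}

Four comments are in order. First, consider designs with $s^2\ge n/5$.
Part (i) gives the rate $n^{-1/2}$ whenever $h\log n\le c_*$.
By part (ii), the worst-case rate is slower than every power of $n$ if $h\log n\to\infty$, and the risk does not tend to zero for any fixed $h>0$.

Second, the leverage bound cannot be replaced by a bound on $p/n$.
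The design in (ii) consists of exposed and unexposed clusters with about $1/h$ observations each.
If instead $p-2$ exposed clusters are singletons, with $3\le p\le n/2$, then the same proof shows that every estimator has a maximal bias of at least $cp/n$.

Third, the boundary is the same under independent and identically distributed sampling.
Suppose that $w^\T\{E(ww^\T)\}^{-1}w\le Kp$ and $|w^\T\theta^*|\le B$ almost surely.
The matrix Chernoff inequality (Tropp 2012) gives $\Sigma\succeq(n/2)E(ww^\T)$ with probability at least $1-p\me^{-n/(8Kp)}$. On this event part (i) applies with $h=2Kp/n$.
Conversely, if $p\log n/n\to\infty$ with $p$ even, the Appendix gives such a design distribution, with $K=1$ and residual variance $1/4$ for $Z$, under which no polynomial rate is attainable.

Fourth, it is classical that symmetric errors remove the bias of M-estimators in linear models (Huber 1973; see also Mammen 1989).
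What is new here, to our knowledge, is that binary data can be brought into this form, with an exponentially small remainder under a leverage condition alone.
The lower bound uses moment matching, as in Lepski et al.~(1999) and Wu \& Yang (2016).
A similar failure of identification occurs for average effects in panel logit models (Chernozhukov et al.~2013).

\section{Doubly robust estimation} \label{sec:DR}

Now let $Z$ be binary and random. Given fixed $X_1,\ldots,X_n$, the pairs $(Y_i,Z_i)$ are independent. Model (\ref{eq:model}) can then be written as (Chen 2007)
\begin{align}
P(Y_i=y,Z_i=z)\propto\exp(\beta^*yz+g_i^*y+f_i^*z), \label{eq:joint}
\end{align}
where $g_i^*=g^*(X_i)$ and $\expit(f_i^*)=E(Z_i|Y_i=0,X_i)$.
Consider the working models $g_i^*=\alpha^\T b(X_i)$ and $f_i^*=\gamma^\T\tilde b(X_i)$.
With $T=2Z-1$, the weight $\phi=2\me^{g/2}\cosh(f/2)$ in the estimating function of Tan (2019) gives
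\begin{align}
r(Y,Z;\beta,g,f)&=\{Y\me^{-\beta Z-g}-(1-Y)\}\,\phi\,\{Z-\expit(f)\}\nonumber\\
&=ST\exp(-\beta YZ-Sg/2-Tf/2). \label{eq:r}
\end{align}
Summing over the four cells in (\ref{eq:joint}) shows that
\begin{align}
E\{r(Y_i,Z_i;\beta^*,g,f)\}=4\rho_i\sinh\Big(\frac{g-g_i^*}2\Big)\sinh\Big(\frac{f-f_i^*}2\Big), \label{eq:rmean}
\end{align}
where $\rho_i=P(Y_i=Z_i=0)\me^{(g_i^*+f_i^*)/2}$.
For this weight, unbiasedness does not require either nuisance value to be correct. It is enough that one of the two errors is symmetrically distributed and independent of the other.

Fix an integer $m\ge1$. Assign the observations independently and uniformly to $3m$ folds, grouped into $m$ triples. For each triple $(I_1,I_2,I_3)$, proceed as follows with $\mu=n^{-2}$.
\begin{enumerate}
\item On $I_1$, apply (\ref{eq:est}) to the regression of $Y$ on $(Z,b(X))$, and set $\hat g_i=[\hat\alpha^\T b(X_i)]_A$.
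\item On $I_2$, apply (\ref{eq:est}) to the regression of $Z$ on $(Y,\tilde b(X))$, and set $\hat f_i=[\hat\gamma^\T\tilde b(X_i)]_A$.
\item Solve $\sum_{i\in I_3}r(Y_i,Z_i;\beta,\hat g_i,\hat f_i)=0$ for $\beta$.
\end{enumerate}
The last equation is linear in $\me^{-\beta}$, as in Tchetgen Tchetgen (2013). The use of separate folds for the two nuisance fits follows Newey \& Robins (2018).
Here and below, an estimator is set to 0 if its design is singular or its equation has no unique solution. Denote the results by $\hat\beta_1,\ldots,\hat\beta_m$.

\begin{pro} \label{pro:DR}
There is $c>0$, depending only on $(B,m)$, such that the following holds as $n\to\infty$.
Assume (\ref{eq:joint}) with $|\beta^*|+\max(|g_i^*|,|f_i^*|)\le B$ for all $i$.
Assume that the designs $\{b(X_i)\}$ and $\{\tilde b(X_i)\}$ each have full column rank and leverages at most $h\le c/\log n$.
If at least one of the two working models is correct, then $\hat\beta_l-\beta^*=O_p(n^{-1/2})$ for each $l$, and
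\begin{align*}
P\Big(\min_l\hat\beta_l\le\beta^*\le\max_l\hat\beta_l\Big)\to1-2^{1-m}.
\end{align*}
\end{pro}

The designs and parameters may vary arbitrarily with $n$, so the conclusions are uniform over the union of the two models. No convergence is required of the misspecified fit.
The interval is the convex hull construction of Kuchibhotla et al.~(2024). For $m=6$, it has length $O_p(n^{-1/2})$ and limiting coverage above 95\%.

\section{Efficiency considerations}

Return to the setting of Section~\ref{sec:minimax}. The estimator $\hat\theta$ loses a constant factor in variance relative to the inverse of the Fisher information $J=\sum_i\omega_i^2w_iw_i^\T$.
An ordinary Newton step for the likelihood would bring back a second-order bias. We therefore base the step on (\ref{eq:resid}).

Assign the observations independently and uniformly to three folds $I_1,I_2,I_3$. Let $\hat\theta_k$ solve (\ref{eq:est}) on $I_k$ with $\mu=n^{-2}$. Put
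$\hat\eta_{ki}=[w_i^\T\hat\theta_k]_A$, $\hat\omega_i=\{2\cosh(\hat\eta_{1i}/2)\}^{-1}$ and $\hat J=\sum_{i=1}^n\hat\omega_i^2w_iw_i^\T$. Define
\begin{align*}
\tilde\theta_{123}=\hat\theta_2+3\hat J^{-1}\sum_{i\in I_3}\hat\omega_i\,S_i\me^{-S_i\hat\eta_{2i}/2}\,w_i,
\end{align*}
and let $\tilde\theta$ be the average of this estimator over the three cyclic permutations of the folds.

\begin{pro} \label{pro:eff}
There is $c>0$, depending only on $B$, such that if (\ref{eq:cond}) holds with $h\le c/\log n$ and $n\to\infty$, then for any nonrandom sequence of nonzero vectors $v\in\mathbb R^p$,
\begin{align*}
v^\T(\tilde\theta-\theta^*)=v^\T J^{-1}\sum_{i=1}^n w_i(Y_i-\pi_i^*)+O_p\big\{(h\,v^\T J^{-1}v)^{1/2}\big\},
\end{align*}
and $v^\T(\tilde\theta-\theta^*)/(v^\T\hat J^{-1}v)^{1/2}$ converges in distribution to $N(0,1)$.
\end{pro}

Thus each contrast, and in particular $\beta$, can be estimated with the variance given by classical likelihood theory.
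By Proposition~\ref{pro:minimax}(ii) and its proof, this is impossible for some designs when $h\log n$ exceeds a large enough constant.

\section{Conclusion}

For logistic models with bounded log odds, the unavoidable bias in the worst design is exponentially small in the reciprocal of the largest leverage, and one convex program attains this order.
The boundary for root-$n$ estimation is $h\asymp1/\log n$, and both efficient and doubly robust inference are possible below it.

Our constants are not optimized and deteriorate exponentially with $B$. The exact constant in the exponent remains open, as does the treatment of other links.
The lower bound uses exposures that are constant within clusters. It therefore does not show that $h\asymp1/\log n$ is also the boundary in Section~\ref{sec:DR}, where the exposure varies randomly given the covariates.

\section{Appendix}

All estimators are equivariant under invertible linear transformations of $w_i$. We take $\Sigma=I$ when convenient and write $|\cdot|$ for the Euclidean norm. Then $|w_i|^2\le h$, $|\theta^*|^2\le nB^2$, and $|\sum_ia_iw_i|^2\le\sum_ia_i^2$ for all numbers $a_i$.

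We use three standard inequalities (Boucheron et al.~2013, Chapters 3 and 5). If $\xi$ is a standard normal vector and $F$ is Lipschitz, then
\begin{align*}
\var\{F(\xi)\}\le E|\nabla F|^2,\qquad E(F\me^F)-E(\me^F)\log E(\me^F)\le\tfrac12E(|\nabla F|^2\me^F).
\end{align*}
These are the Poincar\'e and logarithmic Sobolev inequalities. The third is that a convex 1-Lipschitz function of independent $[0,1]$-valued variables has variance at most 1.

\vspace{.1in}\noindent\textbf{Proof of Proposition~\ref{pro:sym}.}
For $t\ge-A$, we have $E\psi(U_i-t)=\int_0^{3A}\me^{-(t+x+A)/2}\,\mathrm dx$, which is proportional to $\me^{-t/2}$. This gives the first claim.

Put $V_i=U_i-S_i\eta_i^*$, so that $\zeta_i(\eta_i^*+t)=S_i\psi(V_i-S_it)$. For $\sigma=\pm1$ and $x\ge-1$ we have $x+\sigma\eta_i^*\ge-A$, and hence
\begin{align}
P(S_i=\sigma,V_i>x)=\omega_i\me^{\sigma\eta_i^*/2}\,\me^{-(x+\sigma\eta_i^*+A)/2}=\omega_i\me^{-(x+A)/2}. \label{eq:SV}
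\end{align}
This does not depend on $\sigma$. On $\{V_i\le-1\}$, the process vanishes for $|t|\le1$.
On $\{V_i>-1\}$, replacing $S_i$ by $-S_i$ preserves the law of $(S_i,V_i)$ and turns $\zeta_i(\eta_i^*+t)$ into $-\zeta_i(\eta_i^*-t)$. \hfill$\Box$

\vspace{.1in}
The following bound has no dimension factor. This is what allows Proposition~\ref{pro:main} to hold for all $h$.

\begin{lem} \label{lem:spec}
Let $\sum_iw_iw_i^\T=I$ and $|w_i|^2\le h$, and let $\delta_i$ be independent Bernoulli variables with mean $q\in(0,1)$.
Let $\Pi$ be the projection onto the eigenvectors of $G=\sum_i\delta_iw_iw_i^\T$ with eigenvalues at most $q/2$.
Then $E\Pi\preceq\me^{-c_0/h}I$, where $c_0>0$ depends only on $q$. In particular, $P(\Pi\ne0)\le n\me^{-c_0/h}$.
\end{lem}

\noindent\textbf{Proof.}
Put $M_i=w_iw_i^\T$, and let $k_j$ be the $j$th cumulant of $\delta_i-q$. By the moment-cumulant formula,
\begin{align*}
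E(G-qI)^l=\sum_{\mathcal P}\Big(\prod_{Q\in\mathcal P}k_{|Q|}\Big)M_{\mathcal P}.
\end{align*}
Here $\mathcal P$ runs over the partitions of $\{1,\ldots,l\}$ without singletons, and $M_{\mathcal P}$ is the sum of $M_{i_1}\cdots M_{i_l}$ over all index sequences that are constant on each block.

We factorize $M_{\mathcal P}$ in the manner of Mingo \& Speicher (2012). Read the product from right to left, and store the index of each unfinished block in a tensor factor $\mathbb R^n$ with basis $e_1,\ldots,e_n$.
The first position met in a block applies $u\mapsto\sum_iM_iu\otimes e_i$, which has norm at most $h^{1/2}$ because $\sum_iM_i^2\preceq hI$.
An intermediate position applies $u\otimes e_i\mapsto M_iu\otimes e_i$, which has norm at most $h$. The last position applies the adjoint of the first map.
Hence $\|M_{\mathcal P}\|\le\prod_Qh^{|Q|-1}$ in operator norm.

The exponential formula for set partitions now gives, for $t\ge0$,
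\begin{align*}
\|E\me^{-t(G-qI)}\|\le\exp\Big\{h^{-1}\sum_{j\ge2}|k_j|(th)^j/j!\Big\}.
\end{align*}
The cumulant generating function is analytic near 0, so the right side is at most $\exp(C_qt^2h)$ when $th$ is small enough.
Since $\Pi\preceq\me^{-tq/2}\me^{-t(G-qI)}$, taking $th$ to be a small constant proves the first claim. The second follows from $P(\Pi\neq0)\le E\,\mathrm{tr}\,\Pi$ and $p\le n$. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Proof of Proposition~\ref{pro:main}.}
Take $\Sigma=I$. Apply Lemma~\ref{lem:spec} to $\delta_i=1\{A<U_i<2A\}$, whose mean $q$ depends only on $B$. Suppose that $\me^{-c_0/(2h)}\le\mu\le1$. Then
\begin{align}
(G+\mu I)^{-1}\preceq CI+\mu^{-1}\Pi,\qquad \mu^{-1}E\Pi\preceq\me^{-c_0/(2h)}I. \label{eq:Ginv}
\end{align}

\emph{Step 1: a symmetric version of the equation.}
Let $\bar\Phi$ be the standard normal survival function. Let $a_i(x)$ be the truncation of $-A-2\log\{\bar\Phi(x)/\omega_i\}$ to $[-1,3A+1]$.
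This function is nondecreasing, and equals $-1$ for $x\le0$ because $\omega_i\le1/2$.
Where it is not truncated, $\bar\Phi(x)\ge c$. Hence it is $L$-Lipschitz, with $L$ depending only on $B$.

Let $\bar V_i$ be the truncation of $V_i$ to the same interval. If $\xi_i$ is standard normal, then $P\{a_i(\pm\xi_i)>x\}=\omega_i\me^{-(x+A)/2}$ for $-1\le x<3A+1$.
By (\ref{eq:SV}), we may therefore construct independent standard normal $\xi_1,\ldots,\xi_n$ such that
\begin{align*}
(a_i(\xi_i),a_i(-\xi_i))=\begin{cases}(\bar V_i,-1),&S_i=1,\\(-1,\bar V_i),&S_i=-1.\end{cases}
\end{align*}
Define
\begin{align*}
\Psi_i(t,x)&=\psi\{a_i(x)-[t]_1\}-\psi\{a_i(-x)+[t]_1\}-(t-[t]_1),\\
\Upsilon_i(t)&=\zeta_i(\eta_i^*+t)-(\eta_i^*+t-[\eta_i^*+t]_A).
\end{align*}
Both are nonincreasing in $t$. They satisfy $\Psi_i(-t,-x)=-\Psi_i(t,x)$ and
\begin{align}
|\Upsilon_i(t)-\Psi_i(t,\xi_i)|\le C\,1\{|t|>1\}. \label{eq:mismatch}
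\end{align}
For $x\in\mathbb R^n$, let $D(x)$ be the unique solution $d$ of $\sum_i\Psi_i(w_i^\T d,x_i)w_i=\mu d$. By uniqueness, $D(-x)=-D(x)$. Thus $D=D(\xi)$ is symmetrically distributed.

\emph{Step 2: the derivative of $D$.}
For each $x$, at most one of the two $\psi$ terms in $\Psi_i$ is nonzero.
Almost everywhere, the gradient of $\Psi_i$ is therefore either 0 or of the form $(-1,\tau)$ with $|\tau|\le L$.
It lies in the closed convex set $\{(-\kappa,\tau):0\le\kappa\le1,\ |\tau|\le L\kappa\}$.
By mollification and integration along a segment, any increment of $\Psi_i$ can be written as
\begin{align*}
\Psi_i(t',x_i')-\Psi_i(t,x_i)=-\kappa_i(t'-t)+\tau_i(x_i'-x_i),
\end{align*}
with $(-\kappa_i,\tau_i)$ in this set. Subtracting the equations for $D(x')$ and $D(x)$ gives
\begin{align*}
H\{D(x')-D(x)\}=\sum_i\tau_i(x_i'-x_i)w_i,\qquad H=\mu I+\sum_i\kappa_iw_iw_i^\T .
\end{align*}
Since $\tau_i^2\le L^2\kappa_i$, the Cauchy--Schwarz inequality yields, for every $v$,
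\begin{align*}
|v^\T\{D(x')-D(x)\}|^2\le L^2|x'-x|^2\,v^\T H^{-1}v .
\end{align*}
In particular, $D(\cdot)$ is Lipschitz.

If $\delta_i=1$, then $a_i(|\xi_i|)=V_i\in(1,3A-1)$. In that case $\partial\Psi_i/\partial t=-1$ for all $t$ and all $x_i$ near $\xi_i$.
For $x=\xi$ and $x'$ near $\xi$, we may thus take $\kappa_i\ge\delta_i$, so that $H\succeq G+\mu I$. The Jacobian $\dot D$ at $\xi$ consequently satisfies, almost surely,
\begin{align}
\dot D\dot D^\T\preceq L^2(G+\mu I)^{-1}\preceq C(I+\mu^{-1}\Pi). \label{eq:jac}
\end{align}
As $ED=0$, the Poincar\'e inequality and (\ref{eq:Ginv}) give $E(DD^\T)\preceq CI$.

\emph{Step 3: a tail bound.}
Fix $u$ with $|u|^2\le h$, and let $F=[u^\T D]_1$ and $\Lambda(t)=\log E\me^{tF}$. By symmetry $EF=0$, so that $E\me^{tF}\ge1$.
For $0<t\le c_0/(2h)$, the logarithmic Sobolev inequality, (\ref{eq:jac}) and (\ref{eq:Ginv}) give
\begin{align*}
\{\Lambda(t)/t\}'\le\frac{E(|\nabla F|^2\me^{tF})}{2E\me^{tF}}\le Ch+C\me^t\mu^{-1}u^\T(E\Pi)u\le Ch .
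\end{align*}
Hence $\Lambda(t)\le Cht^2$ in this range. Markov's inequality, with $th$ a small constant, gives
\begin{align}
P(|u^\T D|\ge1)\le2\me^{-c_1/h}. \label{eq:tail}
\end{align}
Here $c_1\in(0,c_0]$ depends on $B$ but not on $\mu$. Set $c_*=c_1/3$. Every $\mu\in[\me^{-c_*/h},1]$ then satisfies the restriction imposed above.

\emph{Step 4: comparison with $\hat\theta$.}
The vector $\hat d=\hat\theta-\theta^*$ is the zero of $\Gamma(d)=\sum_i\Upsilon_i(w_i^\T d)w_i-\mu(\theta^*+d)$.
If $\delta_i=1$, then $-\Upsilon_i$ has slope at least 1 everywhere: the first term supplies it when $|\eta_i^*+t|\le A$, and the second term otherwise.
Thus $\Gamma(D)=\bar H(\hat d-D)$ for a symmetric matrix $\bar H\succeq G+\mu I$.
By (\ref{eq:mismatch}), also $\Gamma(D)=\sum_i\epsilon_iw_i-\mu\theta^*$ with $|\epsilon_i|\le C1\{|w_i^\T D|>1\}$.
Using $\bar H^{-2}\preceq\mu^{-1}\bar H^{-1}$, we obtain
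\begin{align*}
|\hat d-D|^2\le2\mu^{-2}\sum_i\epsilon_i^2+2\mu\,\theta^{*\T}(G+\mu I)^{-1}\theta^* .
\end{align*}
By (\ref{eq:tail}) and (\ref{eq:Ginv}), the expectation is at most $Cn(\mu^{-2}\me^{-c_1/h}+\mu)\le Cn\mu$. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Proof of Proposition~\ref{pro:minimax}.}
Part (i) follows from Proposition~\ref{pro:main}, because the first coordinate of a vector $d$ is at most $\|d\|_\Sigma/s$ in absolute value.

For (ii), expose $n_1=\lfloor n/2\rfloor$ observations and leave $n_0=n-n_1$ unexposed. Let $k_0=\lceil1/h\rceil$, so that $k_0\le n_1$.
Divide each arm into clusters with sizes between $k_0$ and $2k_0-1$. The total number $p$ of clusters lies in $[nh/4,nh]$.
Let the columns of $b$ be a basis for the vectors that are constant on clusters and have equal means in the two arms.
This space contains the constants and is orthogonal to the centered exposure, so $s^2=n_0n_1/n\ge n/5$.
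Together with $Z$, it spans all vectors that are constant on clusters.
Hence each leverage is the reciprocal of a cluster size, and $\beta^*$ is the difference between the arm means of $\eta_i^*$.

The two laws with $\eta_i^*=0$ and $\eta_i^*=\min(B,1)n^{-1/2}Z_i$ have Kullback--Leibler divergence at most $1/8$. Le Cam's two-point argument gives the bound $c/n$.

Next let $k=2k_0+1$, $\ell=\expit(B)-1/2$, and $t_j=1/2+j\ell/k$ for $0\le j\le k$.
Let $\nu_0$ and $\nu_1$ be the probability measures with mass $2^{1-k}\binom kj$ at $t_j$, for even and odd $j$ respectively.
By the mean value theorem for finite differences, every smooth $F$ satisfies
\begin{align*}
\int F\,\mathrm d(\nu_1-\nu_0)=2^{1-k}(\ell/k)^kF^{(k)}(t)\quad\mbox{for some }t\in[t_0,t_k].
\end{align*}
The two measures thus have equal moments of all orders below $k$. Because $k$ is odd, $\logit^{(k)}(t)=(k-1)!\{t^{-k}+(1-t)^{-k}\}\ge(k-1)!\,2^k$. Therefore
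\begin{align}
\Delta=\int\logit\,\mathrm d(\nu_1-\nu_0)\ge2(\ell/\me)^k/k\ge\me^{-C/h}. \label{eq:gap}
\end{align}

Define two priors by giving the unexposed clusters success probability $1/2$, and drawing those of the exposed clusters independently from $\nu_0$ or from $\nu_1$.
The likelihood of a cluster is a polynomial of degree below $k$ in its success probability. The data therefore have the same marginal law under both priors.
The prior means of $\beta^*$ differ by $\Delta$, so every integrable estimator has bias at least $\Delta/2$ in absolute value at some parameter. This proves (ii).

The prior variances of $\beta^*$ are $O(k_0/n)$. If $n\Delta^2/k_0\to\infty$, every estimator thus also errs by at least $\Delta/4$ with probability at least $1/2-o(1)$ under one of the priors. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Proof of the lower bound for random designs.}
Draw each observation uniformly from $p$ clusters, half of them exposed, and define $b$ as above with population means in place of sample means.
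Fix $\epsilon\in(0,1/4)$ and take odd $k\sim\epsilon'\log n$, with $\epsilon'>0$ so small that the first inequality in (\ref{eq:gap}) gives $\Delta\ge n^{-\epsilon}$.
The probability that some cluster has at least $k$ observations is at most $p\{\me n/(pk)\}^k\le\me n\{\me n/(pk)\}^{k-1}$. This tends to 0 if $p\log n/n\to\infty$.
Outside this event the two marginal laws agree. The prior variances of $\beta^*$ are $O(1/p)=o(\Delta^2)$.
Hence every estimator errs by at least $n^{-\epsilon}/4$ with probability at least $1/2-o(1)$ under one of the priors. \hfill$\Box$

\begin{lem} \label{lem:sinh}
Let $\hat\theta$ be computed from at most $n$ observations satisfying (\ref{eq:cond}), with $\mu=n^{-2}$ and $h\log n\le c_*/2$.
Let $u_j$ be at most $n$ fixed vectors with $u_j^\T\Sigma^{-1}u_j\le h$, $|u_j^\T\theta^*|\le B$ and $\sum_ju_ju_j^\T\preceq K\Sigma$, where $K\ge1$.
Put $\hat d=\hat\theta-\theta^*$ and $\hat\varepsilon_j=[u_j^\T\hat\theta]_A-u_j^\T\theta^*$.
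Then $E(\hat d\hat d^\T)\preceq C\Sigma^{-1}$ and $E\hat\varepsilon_j^2\le Ch$. Moreover, for any fixed numbers $\lambda_j$,
\begin{align*}
E\Big[\sum_j\lambda_j\{2\sinh(\hat\varepsilon_j/2)-u_j^\T\hat d\}\Big]^2\le CKh\sum_j\lambda_j^2 .
\end{align*}
\end{lem}

\noindent\textbf{Proof.}
Take $\Sigma=I$, and note that $n\mu=1/n\le h$. The first two claims follow from Proposition~\ref{pro:main} and $|\hat\varepsilon_j|\le|u_j^\T\hat d|$.

Choose an odd, continuously differentiable function $\chi$ with $\chi(t)=2\sinh(t/2)-t$ on $[-1,1]$, such that $\chi'(t)$ and $\chi(t)+t$ are bounded. Then $|\chi'(t)|\le C\min(1,|t|)$.
As a function of $u_j^\T\hat d$, the $j$th expression in braces is $C$-Lipschitz, agrees with $\chi$ on $[-1,1]$, and differs from $\chi$ by at most $C$.
It therefore differs from $\chi(u_j^\T D)$ by at most $C|u_j^\T(\hat d-D)|+C1\{|u_j^\T D|>1\}$.
By Proposition~\ref{pro:main} and (\ref{eq:tail}), the expected sum of the squared differences is at most $CKn\mu$.

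By the Cauchy--Schwarz inequality, it remains to bound $EF^2(D)$ for $F(d)=\sum_j\lambda_j\chi(u_j^\T d)$.
This function is odd, so $EF(D)=0$. Also $|\nabla F(d)|^2\le CK\sum_j\lambda_j^2\min\{1,(u_j^\T d)^2\}$. The Poincar\'e inequality and (\ref{eq:jac}) give
\begin{align*}
EF^2(D)\le CK\{h+\mu^{-1}P(\Pi\ne0)\}\sum_j\lambda_j^2 .
\end{align*}
Finally, $\mu^{-1}P(\Pi\neq0)\le n\mu\le h$ by Lemma~\ref{lem:spec}. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Proof of Proposition~\ref{pro:DR}.}
Constants may now depend on $m$. The construction is symmetric in $Y$ and $Z$, so suppose that the model for $g^*$ is correct.
Normalize $b_i=b(X_i)$ so that $\sum_ib_ib_i^\T=I$. By Lemma~\ref{lem:spec} and the law of large numbers, with probability tending to 1 every fold $I_k$ has size at least $n/(6m)$ and satisfies $\sum_{i\in I_k}b_ib_i^\T\succeq I/(6m)$.
Fix such an assignment and one triple. All bounds below are uniform in the assignment.

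Let $s_1^2$ be the residual sum of squares of $Z$ on $b$ in $I_1$. Since $\var(Z_i)\ge c$ and $\dim(b)\le nh=o(n)$, we have $Es_1^2\ge cn$.
Also $s_1$ is a convex 1-Lipschitz function of the $Z_i$, so $\var(s_1)\le1$. Hence $s_1^2\ge cn$ with probability tending to 1.
On this event, $\Sigma_1=\sum_{i\in I_1}w_iw_i^\T$ satisfies, for all $\theta$,
\begin{align*}
\theta^\T\Sigma_1\theta\ge cn\beta^2,\qquad |\alpha|^2/(6m)\le2\theta^\T\Sigma_1\theta+2n\beta^2 .
\end{align*}
Thus $\Sigma_1\succeq c\,\mathrm{diag}(n,I)$. Condition on such values of $Z_i$, $i\in I_1$, and on the fit $\hat f$.
Lemma~\ref{lem:sinh} then applies to the fit on $I_1$, with $u_j=(0,b_j^\T)^\T$ for $j\in I_3$, $K\le C$, and $Ch$ in place of $h$. Here $\hat\varepsilon_j=\hat g_j-g_j^*$.

Put $Q=\sum_{j\in I_3}r(Y_j,Z_j;\beta^*,\hat g_j,\hat f_j)$. By (\ref{eq:rmean}), its mean given both fits is $\sum_j2\lambda_j\sinh(\hat\varepsilon_j/2)$, where $\lambda_j=2\rho_j\sinh\{(\hat f_j-f_j^*)/2\}$ is fixed and bounded.
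By Lemma~\ref{lem:sinh} and Proposition~\ref{pro:main}, this mean is $N+o_p(n^{1/2})$, where $N=\sum_j\lambda_ju_j^\T D$ is symmetric and $EN^2\le Cn$.

Since $E\hat\varepsilon_j^2\le Ch$, replacing $\hat g_j$ by $g_j^*$ in the centered part of $Q$ changes it by $O_p\{(nh)^{1/2}\}$. Therefore
\begin{align*}
Q=M+N+o_p(n^{1/2}),\qquad M=\sum_{j\in I_3}r(Y_j,Z_j;\beta^*,g_j^*,\hat f_j).
\end{align*}
The variable $M$ is independent of $N$. It is a sum of independent, centered, bounded terms, each with variance at least $c$.
Thus $Q=O_p(n^{1/2})$. The Berry--Esseen theorem and the symmetry of $N$ give $P(M+N\le t)=1/2+O\{(1+|t|)n^{-1/2}\}$.
It follows that $P(Q>0)$ and $P(Q<0)$ both tend to $1/2$.

The estimating equation reads $\me^{-\beta}=\me^{-\beta^*}-Q/R$, where $R=\sum_{j\in I_3}Y_jZ_j\me^{-(\hat g_j+\hat f_j)/2}\ge cn$ with probability tending to 1.
With probability tending to 1, the solution therefore exists and $\hat\beta_l-\beta^*$ has the sign of $Q$. Moreover, $\hat\beta_l-\beta^*=O_p(n^{-1/2})$.
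Given the assignment, the $m$ estimators are independent, so the probability that all fall on the same side of $\beta^*$ tends to $2^{1-m}$. \hfill$\Box$

\vspace{.1in}\noindent\textbf{Proof of Proposition~\ref{pro:eff}.}
Take $\Sigma=I$ and $|v|=1$. The eigenvalues of $J$ and $\hat J$ lie in $[c,1/4]$.
By Lemma~\ref{lem:spec}, with probability tending to 1 each fold satisfies $\sum_{i\in I_k}w_iw_i^\T\succeq I/6$. Expectations below are restricted to this event.
Given the assignment, Lemma~\ref{lem:sinh} applies to each fit with $u_j=w_j$, $K=6$, and $6h$ in place of $h$.

Put $u=J^{-1}v$ and $\hat u=\hat J^{-1}v$. Since $\hat u-u=\hat J^{-1}(J-\hat J)u$,
\begin{align*}
E|\hat u-u|^2\le C\sum_i(w_i^\T u)^2E(\hat\omega_i^2-\omega_i^2)^2\le Ch .
\end{align*}
Let $\lambda_i=\omega_i^2w_i^\T u$ and $\hat\lambda_i=\hat\omega_i\omega_iw_i^\T\hat u$. Then $\sum_i\lambda_iw_i=v$, $\sum_i\hat\lambda_i^2\le C$ and $E\sum_i(\hat\lambda_i-\lambda_i)^2\le Ch$.
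With $\hat d=\hat\theta_2-\theta^*$ and $\hat\varepsilon_i=\hat\eta_{2i}-\eta_i^*$, identity (\ref{eq:resid}) gives
\begin{align*}
v^\T(\tilde\theta_{123}-\theta^*)&=3\sum_{i\in I_3}\frac{2\hat\lambda_i\cosh(\hat\eta_{2i}/2)}{\omega_i}(Y_i-\pi_i^*)+\Big(v-3\sum_{i\in I_3}\hat\lambda_iw_i\Big)^\T\hat d\\
&\quad-3\sum_{i\in I_3}\hat\lambda_i\{2\sinh(\hat\varepsilon_i/2)-w_i^\T\hat d\}.
\end{align*}
Given the assignment, the $\hat\lambda_i$ are independent of $\hat d$. The third term thus has second moment at most $Ch$, by Lemma~\ref{lem:sinh}.

For the second term, the random assignment gives $E|v-3\sum_{i\in I_3}\lambda_iw_i|^2\le2\sum_i\lambda_i^2|w_i|^2\le Ch$. The bound $Ch$ persists with $\hat\lambda_i$ in place of $\lambda_i$.
Since $E(\hat d\hat d^\T)\preceq CI$ given the assignment, this term also has second moment at most $Ch$.

In the first term, the fraction differs from $w_i^\T u$ by at most $C|\hat\lambda_i-\lambda_i|+C|\lambda_i\hat\varepsilon_i|$ and does not depend on the responses in $I_3$.
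This term is therefore $3\sum_{i\in I_3}w_i^\T u(Y_i-\pi_i^*)+O_p(h^{1/2})$.

Averaging over the cyclic permutations proves the expansion.
Its leading term has variance $v^\T J^{-1}v\ge4$ and independent summands bounded by $Ch^{1/2}$, so the Lindeberg theorem applies.
Finally, $v^\T\hat J^{-1}v-v^\T J^{-1}v=v^\T(\hat u-u)=O_p(h^{1/2})$. \hfill$\Box$

\vspace{.15in}
\centerline{\bf\Large References}

\begin{description}\addtolength{\itemsep}{-.1in}

\item Boucheron, S., Lugosi, G., and Massart, P. (2013) {\em Concentration Inequalities}, Oxford University Press.

\item Chardon, H., Pathak, R., and Zhivotovskiy, N. (2026) ``Beyond modern asymptotics for log-likelihood ratios in logistic regression,'' arXiv:2608.02507.

\item Chen, H.Y. (2007) ``A semiparametric odds ratio model for measuring association,'' {\em Biometrics}, 63, 413--421.

\item Chernozhukov, V., Fern\'andez-Val, I., Hahn, J., and Newey, W. (2013) ``Average and quantile effects in nonseparable panel models,'' {\em Econometrica}, 81, 535--580.

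\item Friedman, J., Hastie, T., and Tibshirani, R. (2000) ``Additive logistic regression: A statistical view of boosting,'' {\em Annals of Statistics}, 28, 337--407.

\item Ghosh, S. and Tan, Z. (2022) ``Doubly robust semiparametric inference using regularized calibrated estimation with high-dimensional data,'' {\em Bernoulli}, 28, 1675--1703.

\item He, X. and Shao, Q.-M. (2000) ``On parameters of increasing dimensions,'' {\em Journal of Multivariate Analysis}, 73, 120--135.

\item Huber, P.J. (1973) ``Robust regression: Asymptotics, conjectures and Monte Carlo,'' {\em Annals of Statistics}, 1, 799--821.

\item Koltchinskii, V. (2022) ``Estimation of smooth functionals in high-dimensional models: Bootstrap chains and Gaussian approximation,'' {\em Annals of Statistics}, 50, 2386--2415.

\item Kuchibhotla, A.K., Balakrishnan, S., and Wasserman, L. (2024) ``The HulC: Confidence regions from convex hulls,'' {\em Journal of the Royal Statistical Society}, Ser.~B, 86, 586--622.

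\item Lepski, O., Nemirovski, A., and Spokoiny, V. (1999) ``On estimation of the $L_r$ norm of a regression function,'' {\em Probability Theory and Related Fields}, 113, 221--253.

\item Lin, L., Su, F., Mou, W., Ding, P., and Wainwright, M.J. (2024) ``When is it worthwhile to jackknife? Breaking the quadratic barrier for Z-estimators,'' arXiv:2411.02909.

\item Liu, M., Zhang, Y., and Zhou, D. (2021) ``Double/debiased machine learning for logistic partially linear model,'' {\em Econometrics Journal}, 24, 559--588.

\item Mammen, E. (1989) ``Asymptotics with increasing dimension for robust regression with applications to the bootstrap,'' {\em Annals of Statistics}, 17, 382--400.

\item Mingo, J.A. and Speicher, R. (2012) ``Sharp bounds for sums associated to graphs of matrices,'' {\em Journal of Functional Analysis}, 262, 2272--2288.

\item Newey, W.K. and Robins, J.M. (2018) ``Cross-fitting and fast remainder rates for semiparametric estimation,'' arXiv:1801.09138.

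\item Portnoy, S. (1988) ``Asymptotic behavior of likelihood methods for exponential families when the number of parameters tends to infinity,'' {\em Annals of Statistics}, 16, 356--366.

\item Sur, P. and Cand\`es, E.J. (2019) ``A modern maximum-likelihood theory for high-dimensional logistic regression,'' {\em Proceedings of the National Academy of Sciences}, 116, 14516--14525.

\item Tan, Z. (2019) ``On doubly robust estimation for logistic partially linear models,'' arXiv:1901.09138.

\item Tchetgen Tchetgen, E.J. (2013) ``On a closed-form doubly robust estimator of the adjusted odds ratio for a binary exposure,'' {\em American Journal of Epidemiology}, 177, 1314--1316.

\item Tchetgen Tchetgen, E.J., Robins, J.M., and Rotnitzky, A. (2010) ``On doubly robust estimation in a semiparametric odds ratio model,'' {\em Biometrika}, 97, 171--180.

\item Tropp, J.A. (2012) ``User-friendly tail bounds for sums of random matrices,'' {\em Foundations of Computational Mathematics}, 12, 389--434.

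\item Wu, Y. and Yang, P. (2016) ``Minimax rates of entropy estimation on large alphabets via best polynomial approximation,'' {\em IEEE Transactions on Information Theory}, 62, 3702--3720.

\end{description}

\end{document}
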